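# Locally minimax estimate, up to absolute constants, of the ruin probability in a general Lévy risk model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how accurately the ruin probability can be estimated in the uniform norm from a continuous record of length $T$ of a Lévy risk process. The result holds for every $T>0$ and every Lévy surplus process that drifts to infinity. Jumps may have both signs, and no moment or smoothness condition is imposed. The local minimax risk is of the order of the root of $r=1-\mathbb E\exp(-\theta/(rT))$, where $\theta$ is the total time spent in the red from zero initial surplus. It is attained by backtesting, that is, by counting the starting dates in the record that would have led to ruin. The lower bound holds even for estimators that are told that the model is one of two. With discrete observations the upper bound holds up to a discretization term. We also prove the corresponding theorem for random walks.

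*Keywords:* Backtesting, Lévy process, Local minimax risk, Risk bound, Ruin probability.

## 1. Introduction

Consider an insurer whose surplus at time $t$ is

$$U_t=u-Y_t,\tag{1.1}$$

where $u\ge0$ and the net loss $Y$ is a real-valued Lévy process with $Y_0=0$, law $P$, Gaussian coefficient $\sigma^2$ and Lévy measure $\nu$. Upward jumps of $Y$ are claims and downward jumps are gains. With $M=\sup_{t\ge0}Y_t$, the ruin probability is

$$\psi(u)=\psi_P(u)=\mathbb P(M>u),\qquad u\ge0.$$

We impose a single condition.

**Assumption S** *$Y_t\to-\infty$ almost surely.*

If it fails and $Y\not\equiv0$, then ruin is certain. The pure-jump model of Zhang and Yang (2013) is the case

$$Y_t=X_t-ct,\qquad c>\mu_1,\tag{1.2}$$

where $X$ is a driftless subordinator and $\mu_k=\int x^k\nu(dx)$.

Nonparametric estimation of $\psi$ from individual claims goes back to Frees (1986), Hipp (1989) and Croux and Veraverbeke (1990). Pitts (1994) proved a functional central limit theorem for the equivalent problem in the GI/G/1 queue. For the model (1.2), observed at high frequency on $[0,T]$, Zhang and Yang (2013) constructed a Fourier estimator with a data-driven cut-off. In the compound Poisson and Gamma cases their risk bound is of order $\sqrt u\,T^{-1/4+\epsilon}$. They noted that the growth in $u$ is a drawback, and asked for a treatment of more general Lévy models and of discounted penalty functions.

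Later work covers low-frequency data (Zhang and Yang (2014), den Boer and Mandjes (2017)) and penalty functions (Shimizu and Zhang (2017)). Dussap (2022) reached the parametric rate in the compound Poisson model. Shimizu and Zhang (2019) and Irie and Shimizu (2024) proved asymptotic normality of Laguerre estimators in spectrally negative models. Henkes et al. (2026) studied data-driven capital buffers on the large deviation scale. These results concern particular classes of models and rest on moment or smoothness assumptions. They leave a basic question open: for a given risk process and a given length of record, how well can $\psi$ be estimated, and by which method?

We answer this question for the norm $\|f\|=\sup_{u\ge0}|f(u)|$. Let $\theta=\int_0^\infty\mathbf 1_{\{Y_t>0\}}dt$, and let $r_T$ solve

$$r=1-\mathbb E\,e^{-\theta/(rT)}.\tag{1.3}$$

Let $\hat\psi_T(u)$ be the fraction of dates $t\in[0,T]$ such that a company started at $t$ with surplus $u$ would have been ruined by time $T$. We prove that, under Assumption S and for every $T>0$,

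$$C^{-1}r_T\le\inf_{\tilde\psi}\max_{L\in\{P,Q\}}\mathbb E_L\|\tilde\psi-\psi_L\|\le\max_{L\in\{P,Q\}}\mathbb E_L\|\hat\psi_T-\psi_L\|\le Cr_T.\tag{1.4}$$

Here $C$ is an absolute constant, $Q$ is an explicit safer Lévy model depending on $P$ and $T$, and the infimum is over all estimators based on the path on $[0,T]$. Thus no method, even one designed for these two models alone, reduces the larger of the two risks by more than a fixed factor. The one formula (1.3) covers light and heavy tails, infinite means, and safety loadings arbitrarily close to zero.

The estimator itself is classical. After time reversal it is the time average of the dual storage process, which Dufresne and Gerber (1989) used to simulate ruin probabilities. Such averages were studied for queues by Whitt (1989) and Glynn and Torres (1996), and for Markov chains by Levental (1988). Two-point benchmarks for an individual model are also known; see Cai and Low (2015). To our knowledge, the rate (1.3) and the inequalities (1.4) are new. The main step is the lower bound, in which a hard alternative must be found for an arbitrary Lévy process.

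Section 2 introduces the estimator, the rate and the alternatives. Upper bounds, including one for penalty functions, are proved in Section 3, and lower bounds in Section 4. Section 5 evaluates the rate in examples, and Section 6 concludes. The appendices contain a maximal inequality and the standard results that we use.

## 2. The estimator

Write $\overline Y_t=\sup_{s\le t}Y_s$ and $\underline Y_t=\inf_{s\le t}Y_s$. The letter $C$ denotes an *absolute* constant whose value may vary. If $Y$ is nonincreasing, then $\psi$, the estimators and the rate all vanish. We exclude this case from the proofs.

For a continuous record, the backtest is

$$\hat\psi_T(u)=\frac1T\int_0^T\mathbf 1\Big\{\sup_{t\le s\le T}(Y_s-Y_t)>u\Big\}dt.\tag{2.1}$$

If only the increments $Z_k=Y_{k\Delta}-Y_{(k-1)\Delta}$, $1\le k\le n$, are observed, put $T=n\Delta$ and

$$\hat\psi_{T,\Delta}(u)=\frac1n\sum_{k=0}^{n-1}\mathbf 1_{\{R_k>u\}},\qquad R_n=0,\quad R_k=(R_{k+1}+Z_{k+1})^+.\tag{2.2}$$

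Note that $R_k=\max_{k\le j\le n}(Y_{j\Delta}-Y_{k\Delta})$. Both estimators are nonincreasing functions with values in $[0,1]$, and neither has a tuning parameter.

Next we describe the rate. Let

$$\Lambda(q)=1-\mathbb Ee^{-q\theta},\qquad r_T=r_T(P)=\inf_{q>0}\max\Big\{\Lambda(q),\frac1{qT}\Big\}.$$

The function $\Lambda$ is continuous, concave and strictly increasing, with $\Lambda(0)=0$. Hence $r_T$ is the unique root of (1.3) in $(0,1)$, and $r_T\to0$ as $T\to\infty$. For $k\ge1$, concavity gives $\Lambda(\sqrt k\,q)\le\sqrt k\,\Lambda(q)$, so that

$$r_T\le r_{T/k}\le\sqrt k\,r_T.\tag{2.3}$$

Put $p(t)=\mathbb P(Y_t>0)$. With $q=1/(Tr_T)$ we have $Tr_T^2=\Lambda(q)/q$, and $q\downarrow0$ as $T\to\infty$. Therefore

$$Tr_T^2\uparrow\mathbb E\theta=\int_0^\infty p(t)dt\in(0,\infty].\tag{2.4}$$

The quantity $\mathbb Ee^{-q\theta}$ is the probability that $Y\le0$ at all points of an independent Poisson process of rate $q$. Applying (B.2) with $z=0$ to $Y$ sampled at these points gives the familiar formula

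$$1-\Lambda(q)=\exp\Big(-\int_0^\infty\frac{1-e^{-qt}}t\,p(t)dt\Big).\tag{2.5}$$

Finally we define the alternatives. Take a number $a_0\ge0$ and a measurable function $a:\mathbb R\to[0,\frac12]$ with finite *cost*

$$I=a_0^2+\int a(x)^2\nu(dx).$$

Modify $Y$ in three ways:

- delete each upward jump, of size $x$ say, independently with probability $a(x)$;
- add independent downward jumps with intensity $a(x)\nu(dx)$, $x<0$;
- add the drift $-a_0\sigma$.

The Cauchy–Schwarz inequality gives $\int(1\wedge|x|)a(x)\nu(dx)<\infty$. The result is therefore $Y'=Y-D$, where $(Y,D)$ is a Lévy process and $D$ is a subordinator with drift $a_0\sigma$. We call the law $Q$ of $Y'$ a *safer modification* of $P$, and write $\mathcal N(P)$ for the set of all of them. This set contains $P$. Since $Y'\le Y$, every $Q\in\mathcal N(P)$ satisfies Assumption S and

$$r_T(Q)\le r_T(P).\tag{2.6}$$

The local minimax risk at $P$ is

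$$\mathcal R_T(P)=\inf_{\tilde\psi}\sup_{Q\in\mathcal N(P)}\mathbb E_Q\|\tilde\psi-\psi_Q\|,$$

where $\tilde\psi$ may depend on the path on $[0,T]$ and on $P$.

**Remark 1.** In the model (1.2), a safer modification only thins the claims and leaves $c$ unchanged. Allowing arbitrary alternatives would make the benchmark useless. Indeed, adding claims of size $c/\epsilon$ at rate $\epsilon$ makes ruin certain, and for small $\epsilon$ this cannot be detected by time $T$. This is the obstruction of Bahadur and Savage (1956). By (2.6), our alternatives are never harder than $P$ itself.

## 3. Risk bounds

We first bound the risk for an arbitrary random walk.

**Proposition 1.** *Let $S_k=Z_1+\dots+Z_k$ be a random walk with $S_k\to-\infty$. Put $\psi_S(u)=\mathbb P(\sup_kS_k>u)$ and $N=\#\{k\ge1:S_k>0\}$, and let $\hat\psi_S$ be the estimator (2.2). For $m>0$, set $\lambda=\mathbb E[1\wedge(N/m)]$. Then*

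$$\mathbb E\|\hat\psi_S-\psi_S\|\le C\big(\lambda+\sqrt{\lambda m/n}\big).$$

*Proof.* The loss is at most one, so we may assume that $\lambda\le\frac14$ and $\lambda m/n\le\frac14$. After reversing the order of the increments, we may replace $R_{n-1},\dots,R_0$ by $W_1,\dots,W_n$, where $W_0=0$ and $W_j=(W_{j-1}+Z_j)^+$ for all $j\ge1$.

Let $0=t_0<t_1<\cdots$ be the zeros of $W$. The $i$th cycle consists of the indices $t_{i-1}<j\le t_i$. Let $f_i(u)$ count those with $W_j>u$, and put $B_i=f_i(0)=t_i-t_{i-1}-1$. The cycles are i.i.d. By (B.1),

$$\mathbb P(B_1\ge k)=\gamma\,\mathbb P(N=k),\qquad\gamma:=\frac1{\mathbb P(N=0)}=\mathbb E(B_1+1).\tag{3.1}$$

Since $W_j$ has the law of $\max_{0\le k\le j}S_k$, the renewal-reward theorem gives $\mathbb Ef_1(u)=\gamma\psi_S(u)$. From (3.1),

$$\mathbb E[B_1^2;B_1\le2m]\le2\gamma\,\mathbb E[N;N\le2m]\le4\gamma m\lambda,$$

$$\mathbb E[B_1;B_1>2m]\le2\gamma\,\mathbb P(N>m)\le2\gamma\lambda.$$

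Hence, for every integer $L\ge1$,

$$\beta_L:=\mathbb E\Big(\sum_{i\le L}B_i^2\Big)^{1/2}\le2\sqrt{L\gamma m\lambda}+2L\gamma\lambda.\tag{3.2}$$

We now count the cycles. We have $\mathbb P(N\ge n)\le\lambda\max(1,m/n)\le\frac14$, so

$$\mathbb E[(B_1+1)\wedge n]=\gamma\,\mathbb P(N<n)\ge3\gamma/4.$$

In particular $\gamma\le4n/3$. Let $K=\min\{i:t_i\ge n\}$. Since $\sum_{i\le K}((B_i+1)\wedge n)\le2n$, Wald's identity gives $\mathbb EK\le3n/\gamma$. Choose $L=\lceil n/\gamma\rceil$. Then $L\gamma\le3n$ and $\mathbb E\lceil K/L\rceil\le4$.

For $l\ge0$, define

$$\Xi_l=\max_{t_{lL}<j\le t_{(l+1)L}}\Big\|\sum_{t_{lL}<k\le j}\big(\mathbf 1_{\{W_k>\cdot\}}-\psi_S\big)\Big\|.$$

These variables are identically distributed, and $\Xi_l$ is independent of $\{K>lL\}$. Thus

$$n\,\mathbb E\|\hat\psi_S-\psi_S\|\le\sum_{l\ge0}\mathbb P(K>lL)\,\mathbb E\Xi_l\le4\,\mathbb E\Xi_0.$$

Write $\tilde f_i=f_i-\mathbb Ef_i$. A complete cycle contributes $\tilde f_i(u)-\psi_S(u)\tilde f_i(0)$ to the sum in $\Xi_0$. An incomplete one contributes at most $B_i$ in absolute value. By Lemma 3 in Appendix A,

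$$\mathbb E\Xi_0\le2\,\mathbb E\max_{j\le L}\Big\|\sum_{i\le j}\tilde f_i\Big\|+\mathbb E\max_{i\le L}B_i\le17\beta_L.$$

The claim follows from (3.2) and $L\gamma\le3n$. □

The next lemma compares $Y$ with its skeleton, uniformly in the sampling interval.

**Lemma 1.** *Suppose that Assumption S holds, and let $N_\Delta=\#\{k\ge1:Y_{k\Delta}>0\}$. For all $q,\Delta>0$,*

$$\mathbb E[1\wedge q\Delta N_\Delta]\le24\Lambda(q).$$

*Proof.* For $0<s<t$ we have $p(t)\le p(s)+p(t-s)$. Integration gives $p(t)\le\frac6t\int_{t/3}^{2t/3}p(s)ds$. The function $h(t)=(1-e^{-qt})/t$ is decreasing, so

$$\sum_{k\ge1}\Delta h(k\Delta)p(k\Delta)\le\int_0^\infty h(s)p(s)\sum_{k:\,3s/2\le k\Delta\le3s}\frac6k\,ds\le12\int_0^\infty h(s)p(s)ds.$$

The last step holds because the inner sum has at most $3s/\Delta$ terms, each at most $4\Delta/s$. By (B.2) and (2.5),

$$\mathbb Ee^{-q\Delta N_\Delta}\ge(1-\Lambda(q))^{12}\ge1-12\Lambda(q).$$

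It remains to use $1\wedge x\le2(1-e^{-x})$. □

Let $M_\Delta=\sup_{k\ge0}Y_{k\Delta}$, and let $\psi_\Delta(u)=\mathbb P(M_\Delta>u)$ be the probability of ruin at an observation time.

**Theorem 1.** *Suppose that Assumption S holds. For every $T>0$ and every $\Delta=T/n$,*

$$\mathbb E\|\hat\psi_T-\psi\|\le Cr_T,\qquad\mathbb E\|\hat\psi_{T,\Delta}-\psi_\Delta\|\le Cr_T.$$

*Proof.* Apply Proposition 1 with $m=nr_T$. Lemma 1 with $q=1/(Tr_T)$ gives $\lambda\le24r_T$, and the second bound follows.

Now let $\Delta\to0$ along $T2^{-j}$. Then $M_\Delta\uparrow M$. Moreover, $R_{\lfloor t/\Delta\rfloor}\to\sup_{t\le s\le T}(Y_s-Y_t)$ at every continuity point $t$ of the path. Hence, almost surely, $\hat\psi_{T,\Delta}-\psi_\Delta\to\hat\psi_T-\psi$ at every $u>0$ where both $\hat\psi_T$ and $\psi$ are continuous. By right continuity,

$$\|\hat\psi_T-\psi\|\le\liminf\|\hat\psi_{T,\Delta}-\psi_\Delta\|.$$

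Fatou's lemma gives the first bound. □

**Proposition 2.** *Under Assumption S, $\mathbb E\|\hat\psi_{T,\Delta}-\psi\|\le Cr_T+b_\Delta$, where*

$$b_\Delta=\inf_{y\ge0}\Big\{\sup_{u\ge0}\mathbb P(u<M\le u+y)+\mathbb P(\underline Y_\Delta<-y)\Big\}.$$

*Moreover, $b_\Delta\to0$ as $\Delta\to0$. In the model (1.2), $b_\Delta\le c^{-1}\int_0^{c\Delta}\nu(x,\infty)dx$.*

*Proof.* Suppose that $M>u+y+\epsilon$ and $M_\Delta\le u$. After first passing $u+y+\epsilon$, the process must fall by more than $y$ within time $\Delta$. Using the strong Markov property and letting $\epsilon\downarrow0$, we get $\|\psi-\psi_\Delta\|\le b_\Delta$.

If $Y$ is compound Poisson, the choice $y=0$ shows that $b_\Delta\to0$. Otherwise, $\overline Y$ almost surely reaches and exceeds a given positive level at the same time (Sato (1999), Lemma 49.6). Then $M$ has no atom in $(0,\infty)$, and we let first $\Delta$ and then $y$ tend to zero.

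In the model (1.2), take $y=c\Delta$, so that the second term vanishes. By the Pollaczek–Khinchine formula (Huzak et al. (2004)), the law of $M$ restricted to $(0,\infty)$ is the convolution of the law of $M$ with the nonincreasing density $c^{-1}\nu(x,\infty)$, $x>0$. This bounds the first term. □

Backtesting also applies to penalty functions. Fix $u\ge0$ and a measurable function $w$ with values in $[0,1]$. Let $\tau$ be the ruin time, put $U_{0-}=u$, and define

$$\phi=\mathbb E[w(\tau,U_{\tau-},|U_\tau|);\tau<\infty].$$

A discount factor may be included in $w$. Let $\tau^t$ and $\xi_t$ be the ruin time and the penalty for the surplus $s\mapsto u-(Y_{t+s}-Y_t)$, with $\xi_t=0$ if $\tau^t=\infty$. Set

$$\hat\phi_T=\frac1T\int_0^T\xi_t\mathbf 1_{\{\tau^t<T-t\}}dt.$$

**Proposition 3.** *Under Assumption S, $\mathbb E|\hat\phi_T-\phi|\le56\,r_T$ for every such $u$ and $w$.*

*Proof.* Put $m=Tr_T<T$. On $\{M_\Delta>u\}$, the ratio $\tau/\Delta$ is at most the first index at which the skeleton attains its maximum. This index has the law of $N_\Delta$ (Appendix B). Apply Lemma 1 and let $\Delta\to0$ dyadically to obtain

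$$\mathbb E[1\wedge(\tau/m);\tau<\infty]\le24r_T.$$

Let $\eta_t=\xi_t\mathbf 1_{\{\tau^t<m\}}$ and $\bar\eta=T^{-1}\int_0^T\eta_tdt$. Then

$$\mathbb E|\hat\phi_T-\bar\eta|+|\mathbb E\bar\eta-\phi|\le2\,\mathbb P(m\le\tau<\infty)+m/T\le49r_T.$$

The process $\eta$ is stationary, and $\eta_0\mathbf 1_{\{\tau<t\}}$ is independent of $\eta_t$. Hence $\mathrm{Cov}(\eta_0,\eta_t)\le\mathbb P(t\le\tau<m)$, and

$$\mathrm{Var}(\bar\eta)\le\frac2T\,\mathbb E[\tau;\tau<m]\le48r_T^2.$$

Combining the last two displays proves the claim. □

## 4. Lower bounds

Throughout this section Assumption S holds. Fix $T>0$, and write $r=r_T$ and $q=1/(rT)$, so that $\Lambda(q)=r$. Let $\pi$ be the law of $M$, and let

$$\ell=\inf\{u\ge0:\psi(u)\le\tfrac12\}$$

be its median, which may be zero. Thus $\pi[0,\ell]\ge\frac12$. The mean time needed to recover from a loss $x\ge0$ is

$$G(x)=\mathbb E\inf\{t:Y_t<-x\}=\int_0^\infty\mathbb P(-\underline Y_t\le x)dt.$$

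It is finite (Appendix B), and it is the distribution function of a measure $G(dw)$ on $[0,\infty)$. By the strong Markov property, $G(x+y)\le G(x)+G(y)$. Hence the function

$$g(0)=0,\qquad g(x)=1\wedge qG(x)\quad(x>0)$$

is also nondecreasing and subadditive. Define

$$J=\int_{x>4\ell}g(x)G(x)\nu(dx),$$

and, if $\ell>0$,

$$\kappa=\frac{\sigma^2}{\ell^2}+\int\Big(1\wedge\frac{x^2}{\ell^2}\Big)\nu(dx).$$

The following lemma shows that the rate always comes from one of two sources: claims that are large compared with $\ell$, or fluctuations on the scale of $\ell$.

**Lemma 2.** *At least one of the following statements holds.*

*(a) $J\ge r/26$.*

*(b) $\ell>0$, $\ G(\ell)\ge Tr^2/7$, $\ \pi[\ell/2,6\ell]\ge\frac18$, and $\kappa G(\ell)\ge2^{-11}$.*

*Proof.* The set $A=\{z\ge0:g(z)<1\}$ is an interval containing $0$. On $\{M\in A\}$ we have $\overline Y_t\in A$ for all $t$. Also, $Y_t>0$ is equivalent to $\overline Y_t-Y_t<\overline Y_t$. By (B.3),

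$$r\le\mathbb P(M\notin A)+q\,\mathbb E[\theta;M\in A]\le\pi(A^c)+q\int_AG([0,z))\pi(dz)\le\mathbb Eg(M).$$

For $v\ge0$, let $\tau_v=\inf\{t:Y_t>v\}$, and let $j_v\ge0$ be the jump of $Y$ at $\tau_v$. On $\{\tau_v<\infty\}$ we have $v\le Y_{\tau_v}\le v+j_v$. A passage at time $t$ by a jump $x$ requires $\overline Y_{t-}-Y_{t-}\le x$. The compensation formula and (B.3) therefore give, for measurable $h\ge0$,

$$\mathbb E[h(j_v);\tau_v<\infty,\ j_v>4\ell]\le\int_{x>4\ell}h(x)G(x)\nu(dx).\tag{4.1}$$

On $\{\tau_\ell=\infty\}$ we have $M\le\ell$. On the complement, which has probability at most $\frac12$, we have $M\le\ell+j_\ell+M^*$, where $M^*$ has law $\pi$ and is independent of the path up to $\tau_\ell$. Subadditivity and (4.1) yield

$$\mathbb Eg(M)\le g(\ell)+\tfrac12g(4\ell)+J+\tfrac12\mathbb Eg(M).$$

Consequently,

$$r\le6g(\ell)+2J.\tag{4.2}$$

If $J\ge g(\ell)/4$, this gives (a).

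Suppose from now on that $J<g(\ell)/4$. Then $\ell>0$, and (4.2) gives $r\le7qG(\ell)$, that is, $G(\ell)\ge Tr^2/7$. Moreover,

$$\int_{x>4\ell}G(x)\nu(dx)\le J/g(\ell)<\tfrac14.$$

We have $\psi(\ell/2)>\frac12$. By (4.1) with $h=1$, with probability at least $\frac14$ the time $\tau_{\ell/2}$ is finite and $Y_{\tau_{\ell/2}}\in[\ell/2,9\ell/2]$. The subsequent rise of $Y$ is at most $\ell$ with conditional probability at least $\frac12$. Hence $\pi[\ell/2,6\ell]\ge\frac18$.

Since $Y$ is not deterministic, $\kappa>0$. Decompose $Y_s$ into a drift $bs$, the sum of the jumps larger than $\ell$ in absolute value, and a centered martingale with variance $s(\sigma^2+\int_{|x|\le\ell}x^2\nu(dx))$. Let $s_0=1/(256\kappa)$. By Kolmogorov's maximal inequality, the event

$$E=\Big\{\sup_{s\le s_0}|Y_s-bs|\le\ell/4\Big\}$$

satisfies $\mathbb P(E^c)\le16\kappa s_0=\frac1{16}$.

Suppose that $bs_0\le-6\ell$. On $E$ we then have $\overline Y_{s_0}\le\ell/4$ and $Y_{s_0}\le-23\ell/4$. The Markov property at $s_0$ gives

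$$\mathbb P(M\ge\ell/2)\le\tfrac1{16}+\mathbb P(M>6\ell),$$

which contradicts $\pi[\ell/2,6\ell]\ge\frac18$. So $bs_0>-6\ell$, and $\underline Y_{s_0}\ge-7\ell$ on $E$. It follows that $7G(\ell)\ge G(7\ell)\ge15s_0/16$, and therefore $\kappa G(\ell)\ge2^{-11}$. □

In each case we now construct an alternative that changes $\psi$ by a fixed multiple of $r$ and is hard to detect by time $T$.

**Proposition 4.** *There exist $Q\in\mathcal N(P)$ with cost $I\le1/T$ and $u_0\ge0$ such that*

$$\psi_P(u_0)-\psi_Q(u_0)\ge2^{-25}r_T(P).$$

*Proof.* Consider any safer modification $Y'=Y-D$, and mark its quantities with a prime. We interpolate between the two models by switching from $P$ to $Q$ at time $t$. Define

$$H_t=\sup_{s\ge0}(Y'_s+D_{s\wedge t}),\qquad R'_t=\sup_{s\ge t}(Y'_s-Y'_t),\qquad V_t=Y_{t-}+R'_t.$$

The process $H$ is nondecreasing, and $M'=H_0\le H_t\le M$.

Each jump of $D$ comes from a point $(t,x)$, where $x>0$ is a deleted jump or $x<0$ is an added one. These points form a Poisson random measure with intensity $dt\,a(x)\nu(dx)$. At such a point,

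$$H_{t-}=\max\{\overline Y_{t-},V_t-x^-\},\qquad H_t=\max\{\overline Y_{t-},V_t+x^+\}.\tag{4.3}$$

Write $\zeta_t=(\overline Y_{t-},\ \overline Y_{t-}-Y_{t-},\ R'_t)$. If $\zeta_t=(z,w,z')$, then $V_t=z-w+z'$. At fixed times and at the jump times of $D$, the variable $R'_t$ has law $\pi'$ and is independent of the past. By (B.3) and the compensation formula, for measurable $F\ge0$,

$$\mathbb E\int_0^\infty F(\zeta_t)dt=\int F(z,w,z')\,\pi(dz)G(dw)\pi'(dz'),\tag{4.4}$$

$$\mathbb E\sum_{(t,x)}F(x,\zeta_t)=\int F(x,z,w,z')\,a(x)\nu(dx)\,\pi(dz)G(dw)\pi'(dz').\tag{4.5}$$

*Case (a) of Lemma 2.* Choose a compact set $A\subset(4\ell,\infty)$ with $\int_AgG\,d\nu\ge r/30$. This integral is finite. Put $a_0=0$ and $a=\eta g\mathbf 1_A$, where $\eta\in(0,\frac12]$ is chosen so that $\int aG\,d\nu=r/60$. Since $a\le qG$ on $A$,

$$I\le q\int aG\,d\nu\le1/T.$$

Consider a point $(t,x)$ with $x\in A$ and $\zeta_t\in[0,\ell]\times[0,x/2]\times[0,\ell]$. Then $V_t\le2\ell$ and $V_t+x\ge x/2>2\ell$, so (4.3) gives $H_{t-}\le2\ell<H_t$. There is at most one such point, and its existence implies $M'\le2\ell<M$. Since $\pi'[0,\ell]\ge\pi[0,\ell]\ge\frac12$, formula (4.5) gives

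$$\psi(2\ell)-\psi'(2\ell)\ge\frac14\int G(x/2)a(x)\nu(dx)\ge\frac18\int aG\,d\nu=\frac r{480}.$$

*Case (b) of Lemma 2.* Put

$$\eta=\tfrac12\wedge(T\kappa)^{-1/2},\qquad a_0=\eta\sigma/\ell,\qquad a(x)=\eta\,(1\wedge|x|/\ell).$$

Then $I=\eta^2\kappa\le1/T$. If $\|\psi-\psi'\|>\frac1{32}$, there is nothing more to prove. Otherwise $\pi'[\ell/2,6\ell]\ge\frac1{16}$.

Call a time $t$ *good* if

$$\zeta_t\in\Gamma:=[0,\ell]\times[0,\ell/4]\times[\ell/2,6\ell].$$

By subadditivity of $G$,

$$(\pi\otimes G\otimes\pi')(\Gamma)\ge\frac12\cdot\frac{G(\ell)}4\cdot\frac1{16}=\frac{G(\ell)}{128}.$$

At a good time we have $\overline Y_{t-}+\ell/4\le V_t\le7\ell$. By (4.3), a point $(t,x)$ with $t$ good makes $H\wedge8\ell$ jump by at least $(|x|\wedge\ell)/4$.

Now let $t$ be a good time at which $Y$ and $D$ are continuous. Then $H_t=V_t=D_t+\sup_{s\ge t}Y'_s$. Because $R'_t>0$ and $Y'$ is right-continuous, $\sup_{s\ge t+h}Y'_s=\sup_{s\ge t}Y'_s$ for all small $h>0$. For such $h$,

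$$H_{t+h}\ge H_t+D_{t+h}-D_t\ge H_t+a_0\sigma h.$$

Thus the derivative of $H\wedge8\ell$ is at least $a_0\sigma$ at almost every good time.

The total increase of a monotone function is at least the sum of its jumps plus the integral of its derivative. Hence (4.4) and (4.5) give

$$\begin{aligned}\int_0^{8\ell}(\psi-\psi')(u)du&=\mathbb E[M\wedge8\ell-M'\wedge8\ell]\\&\ge\frac{G(\ell)}{128}\Big(a_0\sigma+\frac14\int(|x|\wedge\ell)a(x)\nu(dx)\Big)\ge\frac{\eta\ell\kappa G(\ell)}{512}.\end{aligned}$$

By Lemma 2(b),

$$\eta\kappa G(\ell)=\min\Big\{\frac{\kappa G(\ell)}2,\ \sqrt{\kappa G(\ell)}\sqrt{G(\ell)/T}\Big\}\ge2^{-12}r.$$

So the average of $\psi-\psi'$ over $[0,8\ell]$ is at least $2^{-24}r$. □

We can now prove the main result.

**Theorem 2.** *Let $P$ be any Lévy law satisfying Assumption S, and let $T>0$. There exist $Q\in\mathcal N(P)$ and $u_0\ge0$ such that every estimator $\tilde\psi$ based on the path on $[0,T]$ satisfies*

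$$\max_{L\in\{P,Q\}}\mathbb E_L|\tilde\psi(u_0)-\psi_L(u_0)|\ge2^{-30}r_T(P).$$

*Consequently (1.4) holds, and*

$$C^{-1}r_T(P)\le\mathcal R_T(P)\le\sup_{L\in\mathcal N(P)}\mathbb E_L\|\hat\psi_T-\psi_L\|\le Cr_T(P).$$

*Proof.* Take $Q$ and $u_0$ from Proposition 4. By (B.4), the Kullback–Leibler divergence between the two laws on $[0,T]$ is at most one. By (B.5), under one of them the error at $u_0$ is at least $2^{-26}r_T(P)$ with probability at least $1/(4e)$. This proves the lower bound. The upper bound follows from Theorem 1 and (2.6). □

**Corollary 1.** *(i) Under Assumption S, $\mathcal R_T(P)=O(T^{-1/2})$ as $T\to\infty$ if and only if $\int_0^\infty\mathbb P(Y_t>0)dt<\infty$.*

*(ii) Let $\mathcal P$ be a class of Lévy laws satisfying Assumption S, such that $\mathcal N(P)\subset\mathcal P$ for all $P\in\mathcal P$. Both the minimax risk over $\mathcal P$ in the norm $\|\cdot\|$ and the maximal risk of $\hat\psi_T$ are within absolute constant factors of $\sup_{P\in\mathcal P}r_T(P)$.*

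*Proof.* Part (i) follows from Theorem 2 and (2.4). Part (ii) follows from Theorems 1 and 2. □

The dependence on the confidence level can be determined as well.

**Theorem 3.** *Suppose that Assumption S holds. Let $0<\delta<\frac18$ and $T_\delta=T/\log(1/\delta)$. Split the record into $k$ equal blocks, where $k$ is the smallest odd integer with $k\ge8\log(1/\delta)$, and let $\hat\psi^{\rm med}$ be the pointwise median of the $k$ backtests. Then*

$$\mathbb P\big(\|\hat\psi^{\rm med}-\psi\|>Cr_{T_\delta}\big)\le\delta.$$

*Conversely, there is $Q\in\mathcal N(P)$ such that every estimator based on the path on $[0,T]$ satisfies*

$$\max_{L\in\{P,Q\}}\mathbb P_L\big(\|\tilde\psi-\psi_L\|\ge C^{-1}r_{T_\delta}(P)\big)>\delta.$$

*Proof.* By Theorem 1 and Markov's inequality, each block has error at most $Cr_{T/k}$ with probability at least $\frac34$. The blocks are independent. By Hoeffding's inequality, a majority of them satisfy this bound with probability at least $1-e^{-k/8}\ge1-\delta$, and then so does the median. Since $k\le9\log(1/\delta)$, (2.3) gives $r_{T/k}\le3r_{T_\delta}$.

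For the converse, apply Proposition 4 with $3T_\delta$ in place of $T$. The two ruin functions differ at $u_0$ by at least $2^{-25}r_{T_\delta}/\sqrt3$, and the divergence on $[0,T]$ is at most $\frac13\log(1/\delta)$. Now use (B.5) and $\delta^{1/3}/4>\delta$. □

Finally we treat random walks, which cover discrete-time and Sparre Andersen risk models. For a step law $F$, let $\psi_F$ be the ruin function of the walk. Let $r_n(F)$ be the rate, at $T=n$, of the Lévy process obtained by running the walk with a Poisson clock of rate one.

**Theorem 4.** *Suppose that the walk with step law $F$ drifts to $-\infty$, and that $n$ steps are observed. The estimator (2.2) has risk at most $Cr_n(F)$ in the norm $\|\cdot\|$. There is another such step law $F'$, with $r_n(F')\le2r_n(F)$, such that every estimator has risk at least $C^{-1}r_n(F)$ under $F$ or under $F'$.*

*Proof.* Here $\theta$ is a sum of $N$ independent standard exponential variables. Hence

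$$\Lambda(q)=1-\mathbb E(1+q)^{-N}\ge\tfrac12\mathbb E[1\wedge qN].$$

Proposition 1 with $m=nr_n(F)$ gives the upper bound.

Apply Proposition 4 with $T=4n$. Put $\rho(x)=1-a(x)\,\mathrm{sgn}(x)$ and $\bar\rho=\int\rho\,dF\in[\frac12,\frac32]$, and let $dF'=\rho\,dF/\bar\rho$. Since $\sigma=0$, the law $Q$ is that of the $F'$-walk run at rate $\bar\rho$. Thus $\psi_{F'}=\psi_Q$, and $\Lambda_{F'}(q)=\Lambda_Q(\bar\rho q)\le2\Lambda_F(q)$, so that $r_n(F')\le2r_n(F)$. By (2.3),

$$\psi_F(u_0)-\psi_{F'}(u_0)\ge2^{-26}r_n(F).$$

The divergence between the laws of the two samples is at most $n\chi^2(F',F)\le4nI\le1$. The result follows from (B.5). □

## 5. Examples

For spectrally negative surplus processes, the rate has a closed form.

**Proposition 5.** *Suppose that $Y$ is not deterministic, has no downward jumps, and has $\mu=-\mathbb EY_1>0$. Let $s_T>0$ solve*

$$k(s):=\frac{\sigma^2s^2}2+\int_0^\infty(e^{-sx}-1+sx)\nu(dx)=\frac1T.$$

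*Then*

$$r_T=\frac1{1+\mu Ts_T}.$$

*Proof.* The Laplace exponent of $-Y$ is $\mu s+k(s)$. For $q=\mu s+k(s)$, Landriault et al. (2011) show that $\mathbb Ee^{-q\theta}=\mu s/q$. Hence $\Lambda(q)=k(s)/q$, which equals $1/(qT)$ exactly when $s=s_T$. □

**Example 1 (Pure-jump model).** In the model (1.2) with $\mu_2<\infty$, we have $k(s)\le\mu_2s^2/2$. Propositions 2 and 5 give, for all $n$ and $\Delta$,

$$\mathbb E\sup_{u\ge0}|\hat\psi_{T,\Delta}(u)-\psi(u)|\le\frac{C\sqrt{\mu_2}}{(c-\mu_1)\sqrt{n\Delta}}+\frac1c\int_0^{c\Delta}\nu(x,\infty)dx.$$

The last term is $O(\Delta)$ for compound Poisson claims and $O(\Delta\log(1/\Delta))$ for the Gamma process. It does not increase when claims are thinned, and Theorem 2 applies in particular to discrete data. So whenever this term is at most $r_T$, the estimator $\hat\psi_{T,\Delta}$ is locally minimax up to an absolute constant. This last conclusion does not require $\mu_2<\infty$.

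**Example 2 (Small safety loading).** For Brownian motion with drift,

$$r_T=\big(1+\mu\sqrt{2T}/\sigma\big)^{-1}.$$

The record length needed for a small error $\epsilon$ is therefore of order $\sigma^2/(\mu\epsilon)^2$, uniformly as $\mu\downarrow0$.

**Example 3 (Heavy-tailed claims).** In Proposition 5, suppose that $\nu(x,\infty)\asymp x^{-\alpha}$ as $x\to\infty$. If $1<\alpha<2$, then $k(s)\asymp s^\alpha$ near zero, and $\mathcal R_T(P)\asymp T^{1/\alpha-1}$. If $\alpha=2$, then $k(s)\asymp s^2\log(1/s)$, and $\mathcal R_T(P)\asymp\sqrt{(\log T)/T}$.

**Example 4 (Infinite means).** Let $Y=X-\tilde X$, where the claims $X$ and the income $\tilde X$ are independent stable subordinators with indices $\alpha$ and $\beta$, $0<\beta<\alpha<1$. We have $\mathbb P(X_1>x)\asymp1\wedge x^{-\alpha}$ and $\mathbb E\tilde X_1^{-\alpha}<\infty$. By scaling,

$$p(t)=\mathbb P(X_1>t^{1/\beta-1/\alpha}\tilde X_1)\asymp t^{1-\alpha/\beta},\qquad t\to\infty.$$

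Thus $\int_1^\infty t^{-1}p(t)dt<\infty$, which is equivalent to Assumption S (Bertoin (1996), Theorem VI.12). By (2.5) and Theorem 2,

$$\mathcal R_T(P)\asymp\begin{cases}T^{-1/2},&\alpha>2\beta,\\ \sqrt{(\log T)/T},&\alpha=2\beta,\\ T^{\beta/\alpha-1},&\alpha<2\beta.\end{cases}$$

The parametric rate is therefore possible even when neither the claims nor the income have a mean.

## 6. Conclusions

For every Lévy risk model satisfying Assumption S, the law of the time spent in the red determines the local minimax risk of estimating the ruin function in the uniform norm from a continuous record. This holds for every record length, up to absolute constants, and the risk is attained by backtesting.

Three questions are not settled here. First, our constants are far from each other, and the best factor in (1.4) is unknown. Second, we do not claim that the discretization term in Proposition 2 is optimal. Third, the results concern absolute error. The backtest vanishes beyond the largest observed drawdown, so relative accuracy at very large $u$ requires other methods.

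## Appendix A. Lemma and Proof

The following inequality is obtained by standard symmetrization and Gaussian comparison.

**Lemma 3.** *Let $f_1,\dots,f_L$ be i.i.d. random functions on $[0,\infty)$ that are nonnegative, nonincreasing and right-continuous, with $\mathbb Ef_1(0)<\infty$. Then*

$$\mathbb E\max_{j\le L}\Big\|\sum_{i\le j}(f_i-\mathbb Ef_i)\Big\|\le8\,\mathbb E\Big(\sum_{i\le L}f_i(0)^2\Big)^{1/2}.$$

*Proof.* Let $\epsilon_i$ be random signs and $\xi_i$ standard normal variables, all independent of each other and of the $f_i$. Symmetrization and Lévy's maximal inequality (Ledoux and Talagrand (1991), Proposition 2.3) each cost a factor of two. Together with Jensen's inequality, they bound the left-hand side by

$$4\,\mathbb E\Big\|\sum_{i\le L}\epsilon_if_i\Big\|\le\frac4{\mathbb E|\xi_1|}\,\mathbb E\Big\|\sum_{i\le L}\xi_if_i\Big\|.$$

Condition on the $f_i$. Put $f_i(\infty)=0$ and $v(u)=\sum_if_i(u)^2$. For $0\le u<u'\le\infty$, monotonicity gives

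$$\sum_i(f_i(u)-f_i(u'))^2\le v(u)-v(u').$$

The increments of the Gaussian process $\sum_i\xi_if_i(u)$ thus have variances no larger than those of a Brownian motion evaluated at $v(u)$. By the Sudakov–Fernique inequality and the reflection principle,

$$\mathbb E_\xi\sup_{0\le u\le\infty}\sum_i\xi_if_i(u)\le\sqrt{v(0)}\;\mathbb E|\xi_1|.$$

The same bound holds for the negative of the process. Both suprema are nonnegative, so their sum dominates the norm. □

## Appendix B. Useful identities and inequalities

**Sparre Andersen identities** (Feller (1971), Sections XII.7–8). Let $S$ be a random walk with $S_k\to-\infty$, and let $N=\#\{k\ge1:S_k>0\}$. Then $N$ has the law of the first index $k\ge0$ at which $S$ attains its maximum, and

$$\mathbb P(N=k)=\mathbb P(S_1>0,\dots,S_k>0)\,\mathbb P(N=0),\tag{B.1}$$

$$\mathbb Ez^N=\exp\Big(-\sum_{k\ge1}\frac{1-z^k}k\,\mathbb P(S_k>0)\Big),\qquad0\le z\le1.\tag{B.2}$$

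**Wiener–Hopf factorization** (Bertoin (1996), Chapter VI). Let $\mathbf e$ be an independent exponential time of rate $\epsilon$. Then $\overline Y_{\mathbf e}$ and $\overline Y_{\mathbf e}-Y_{\mathbf e}$ are independent, and the latter has the law of $-\underline Y_{\mathbf e}$. Divide their joint distribution function by $\epsilon$ and let $\epsilon\downarrow0$. Under Assumption S, and with the notation of Section 4, this gives

$$\int_0^\infty\mathbb P(\overline Y_t\in dz,\ \overline Y_t-Y_t\in dw)\,dt=\pi(dz)G(dw).\tag{B.3}$$

Here $G$ is finite. Indeed, if $\pi[0,z]>0$, the same limit bounds $\pi[0,z]G(w)$ by the expected time that the transient process $Y$ spends in $[-w,z]$.

**Divergence between Lévy laws.** Let $Q$ be a safer modification of $P$ with cost $I$. Its Lévy measure is $\rho\nu$, where $\rho(x)=1-a(x)\,\mathrm{sgn}(x)$. The density formula for Lévy processes (Sato (1999), Theorems 33.1 and 33.2) gives, for the laws on $[0,T]$,

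$$\mathrm{KL}(Q_T,P_T)=T\Big(\frac{a_0^2}2\mathbf 1_{\{\sigma>0\}}+\int(\rho\log\rho-\rho+1)d\nu\Big)\le TI.\tag{B.4}$$

The last step uses $\rho\log\rho-\rho+1\le(\rho-1)^2$.

**Two-point inequality** (Tsybakov (2009), Theorem 2.2). Suppose that a real parameter takes the values $\vartheta_0$ and $\vartheta_1$ under the laws $P_0$ and $P_1$. Every estimator $\tilde\vartheta$ satisfies

$$\max_{i=0,1}P_i\Big(|\tilde\vartheta-\vartheta_i|\ge\tfrac12|\vartheta_1-\vartheta_0|\Big)\ge\tfrac14e^{-\mathrm{KL}(P_1,P_0)}.\tag{B.5}$$
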